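# A Short Proof and a Correction of the Generic Bound on the Number of Occurrences of a Regular Expression in a Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arafailova, Beldiceanu and Simonis give a formula for the maximum number of occurrences of a regular expression in a time series over an integer interval, assuming their *overlap* or *no-overlap* property. We give a short proof, based on one counting inequality and on periodic words. It shows that the formula is an upper bound under either property, and that it is sharp outside one explicit subcase of the no-overlap property. That subcase arises only for the narrowest domain admitting an occurrence, and we show that the original sharpness claim can fail there.

## 1 Introduction

In this paper a *time series* is a finite sequence of integers. Comparing neighbouring values turns it into a word over the letters `<`, `=`, `>`, so that shapes such as peaks and terraces are described by regular expressions. The time-series constraints of [2, 4] are built on this encoding. Among them, $\mathrm{NB}\_\sigma(X,N)$ says that a regular expression $\sigma$ has $N$ maximal occurrences in the series $X$.

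Following [3], Arafailova, Beldiceanu and Simonis [1] expressed bounds for such constraints through a few *characteristics* of $\sigma$. The central one of their five theorems, Theorem 2, states a sharp upper bound on $N$. Its proof takes four lemmas. It decomposes a series into *intervals without restart*, builds an optimal word for each length, and examines the ways in which another series could do better.

The contribution of this paper is a shorter proof, resting on two observations.

- The formula is the inverse of a simple function $\lambda(k)$, and a direct count shows that $k$ occurrences need at least $\lambda(k)$ values.
- The height of words is submodular. This controls the height of a single periodic word that serves all lengths at once.

The theorem cannot be proved exactly as stated, because it is false in one subcase. For $\sigma=({=}^+{<}{>})^+$, the domain $[0,1]$ and length $8$, all its hypotheses hold and the formula gives $2$, but the maximum is $1$. We prove the upper bound under all the original hypotheses. We prove sharpness except when the no-overlap property is witnessed only through its alternative (B) below, by a word whose time series must all begin and end at one fixed value. For every such word, the claim fails for some $\sigma$. Three of the conditions assumed in [1] turn out to be unnecessary.

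We know of no earlier proof other than that of [1], and several ingredients come from it: the repeated superpositions of Lemma 5, the first assertion of Lemma 3, and the count within one group in Lemma 4. The existence of a pointwise largest supporting series is also observed there; our formula for it is the usual longest-chain labelling. Everything used in the proof is proved here. All references to the numbering and wording of [1] are to its arXiv version of March 2017.

The remaining sections are organised as follows.

- Section 2 fixes the terminology.
- Section 3 recalls the characteristics and proves three facts about them.
- Section 4 proves the theorem and then treats the exceptional subcase.
- Section 5 summarises what each hypothesis yields.

## 2 Background

### 2.1 Words

Words are over the alphabet $\{{<},{=},{>}\}$. The letters `<` and `>` are *strict*, and a word is *monotone* if it does not contain both of them. A word $z$ has *positions* $1,\dots,|z|+1$, with its $i$-th letter lying between positions $i$ and $i+1$. A factor with $j$ letters thus occupies $j+1$ positions.

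We fix a regular expression $\sigma$ whose language $\mathcal L$ is a non-empty set of non-empty words. A word is *separating* if it is a factor of no word of $\mathcal L$.

### 2.2 Time-Series Constraints

The *signature* of $\langle t_1,\dots,t_n\rangle$ is the word whose $i$-th letter is the relation between $t_i$ and $t_{i+1}$. We fix an integer domain $[\ell,u]$ and put $d=u-\ell$. A series over $[\ell,u]$ with signature $z$ *supports* $z$, and $z$ is *feasible* if such a series exists.

An *occurrence* in a word is a factor, taken with its location, that belongs to $\mathcal L$. A *pattern* is an occurrence contained in no other. The constraint $\mathrm{NB}\_\sigma(X,N)$ holds when the signature of $X$ has exactly $N$ patterns.

## 3 Regular Expression Characteristics

Definitions 1–3 are those of [1], with $\sigma$ and $[\ell,u]$ omitted from the notation.

### 3.1 Width, Height and Shift

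**Definition 1.** The *height* $\eta(z)$ of a word $z$ is the least value of $\max t-\min t$ over integer series $t$ with signature $z$. The *width* $\omega$ and the *height* $\eta$ of $\sigma$ are the least length and the least height of a word of $\mathcal L$. The *shift* of an occurrence in a feasible word $z$ is the least value of $\max t-t_i$, where $t$ supports $z$ and $i$ is a position of the occurrence.

A word is feasible exactly when its height is at most $d$. As in [1], we assume $d\ge\eta$ throughout.

Consider a position $i$ of a word. Let $r_i$ count the letters `<` met when moving right from $i$ before any `>`. Let $l_i$ count the letters `>` met when moving left from $i$ before any `<`. The *depth* of $i$ is $e_i=\max(l_i,r_i)$.

**Lemma 1.** *The height of a word is the largest number of strict letters in a monotone factor. The shift of an occurrence is the least depth of its positions.*

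*Proof.* Every series $t$ with the given signature satisfies $\max t-t_i\ge e_i$, since it climbs at least $r_i$ to the right of $i$ and at least $l_i$ to the left.

Conversely, $t_i=u-e_i$ has that signature. Indeed, a letter `=` changes neither $l$ nor $r$. If the $i$-th letter is `<`, then $l_{i+1}=0$ and $r_i=r_{i+1}+1$, so $e_i>e_{i+1}$. The letter `>` is symmetric.

Hence the height is $\max_i e_i$, which is the stated number, and the shift is the least $e_i$ on the occurrence. ∎

**Lemma 2.** *For all words $x,y,z$, we have $\eta(xyz)\le\eta(xy)+\eta(yz)-\eta(y)$.*

*Proof.* By Lemma 1, it suffices to bound the number of strict letters in a monotone factor of $xyz$. The right-hand side is at least $\max(\eta(xy),\eta(yz))$, which settles factors inside $xy$ or $yz$. Any other factor has the form $x'yz'$, with $x'$ a suffix of $x$ and $z'$ a prefix of $z$. Being monotone, it has exactly $\eta(x'y)+\eta(yz')-\eta(y)$ strict letters. ∎

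### 3.2 Overlap

**Definition 2.** A *superposition* of $x,y\in\mathcal L$ is a feasible word $z\notin\mathcal L$ with prefix $x$, suffix $y$ and $|z|\le|x|+|y|$. Its *overlap* is $|x|+|y|-|z|+1$, the number of positions common to that prefix and that suffix. The *overlap* $o$ of $\sigma$ is the largest overlap of a superposition. It is $0$ if there is no superposition, and undefined if the overlaps are unbounded.

### 3.3 Smallest Variation of Maxima

**Definition 3.** The *variation* of a superposition of $x$ and $y$ is the shift of its prefix $x$ minus the shift of its suffix $y$. For a pair $x,y$ having a superposition, $\delta(x,y)$ is a variation of least absolute value. The *smallest variation of maxima* $\delta$ is the $\delta(x,y)$ of least absolute value. It is $0$ if $o=0$, and undefined if the numbers $\delta(x,y)$ take both signs.

In [1] the two occurrences are addressed by their rank in the superposition. We identify them as the prefix and the suffix, following the explanation given there before Definition 11.

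**Example 1.** Take IncreasingTerrace, $\sigma={<}{=}^+{<}$, with $d\ge3$. The superposition `<=<=<` has depths $3,2,2,1,1,0$, overlap $2$ and variation $1-0=1$. Here $\omega=3$, $\eta=2$, $o=2$ and $\delta=1$. △

**Lemma 3.** *Suppose $\delta>0$, and consider a superposition $z$ of $x$ and $y$. Then $x$ contains no `>`, and in $z$ it is followed by at least $\delta$ letters `<` before any `>`.*

*Proof.* Definition 3 gives $\delta(x,y)\ge\delta>0$. If $x$ contained `>`, the position just before its first `>` would have depth $0$ in every superposition of $x$ and $y$. No variation would then be positive, a contradiction.

So depths do not increase along $x$, and the shift of $x$ is $r_j$, where $j$ is its last position. Since $j$ is also a position of $y$, the shift of $y$ lies in $[0,r_j]$. So does the variation of $z$, whence $r_j\ge\delta(x,y)\ge\delta$. ∎

## 4 Bounding the Number of Occurrences of a Regular Expression

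In this section $o$ and $\delta$ are defined and $o\le\omega$. Put

$$p=\omega+1-o,\qquad K=\left\lfloor\frac{d-\eta}{|\delta|}\right\rfloor+1,\qquad M=Kp+o,$$

with $K=M=\infty$ when $\delta=0$. For series of length $n\ge1$, the bound of [1] is

$$F(n)=\left\lfloor\frac{\max(0,m-o)}{p}\right\rfloor\left\lfloor\frac nm\right\rfloor+\left\lfloor\frac{\max(0,(n\bmod m)-o)}{p}\right\rfloor,\qquad m=\min(n,M).$$

We work instead with the increasing function

$$\lambda(k)=kp+o\,\lceil k/K\rceil\qquad(k\ge1),$$

where $\lceil k/\infty\rceil$ means $1$. The two are related by

$$F(n)=\#\{k\ge1:\lambda(k)\le n\}.\tag{1}$$

Indeed, $\lambda(k)=kp+o$ for $k\le K$, so both sides equal $\lfloor\max(0,n-o)/p\rfloor$ when $n<M$. When $n\ge M$, use $\lambda(k+K)=\lambda(k)+M$. Each of the $\lfloor n/M\rfloor$ full blocks of $M$ integers contains $K=(M-o)/p$ values of $\lambda$, and the last term of $F(n)$ counts the remaining values.

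Reading series backwards replaces each word by its mirror image with `<` and `>` exchanged. This negates $\delta$, and preserves $\omega$, $\eta$, $o$, the number of patterns and Property 1 below. Property 2 below forces $\delta=0$. **In the proofs we may therefore assume $\delta\ge0$.**

### 4.1 Step 1: The Upper Bound

**Lemma 4.** *A time series over $[\ell,u]$ with $k\ge1$ patterns has length at least $\lambda(k)$.*

*Proof.* No pattern contains another, so ordering the patterns by their left ends also orders their right ends. Cut this list into *groups* wherever two consecutive patterns share no position. Different groups occupy disjoint positions.

Two consecutive patterns of a group span a superposition, since by maximality their union is not in $\mathcal L$. They thus share at most $o$ positions. Hence a group of $j$ patterns occupies at least $(\omega+1)+(j-1)p=jp+o$ positions.

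We claim that $j\le K$. Only the case $\delta>0$, $j\ge2$ needs proof. By Lemma 3, the first $j-1$ patterns contain no `>`. The first one therefore contains at least $\eta$ letters `<`, by Lemma 1. By Lemma 3 again, each later pattern adds at least $\delta$ more before any `>` appears. This gives a monotone factor with at least $\eta+(j-1)\delta$ strict letters. So $\eta+(j-1)\delta\le d$, that is, $j\le K$.

There are consequently at least $\lceil k/K\rceil$ groups, and summing $jp+o$ over them gives at least $\lambda(k)$. ∎

### 4.2 Step 2: Attaining the Bound

#### 4.2.1 Required Properties

**Property 1 (overlap).** There are words $v,w\in\mathcal L$ of length $\omega$ and height $\eta$, a superposition $z_1$ of $v$ and $w$, and a superposition $z_2$ of $w$ and $v$. Both $z_1$ and $z_2$ are separating, have overlap $o\le\omega$, and have height $\eta+|\delta|$.

**Property 2 (no-overlap).** We have $o=0$, and some $v\in\mathcal L$ of length $\omega$ and height $\eta$ satisfies one of the following:

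- **(A)** for some letter $a$, the word $vav$ is separating and has height $\eta$;
- **(B)** both $v{<}$ and $v{>}$ are separating.

Property 1 is Property 3 of [1] with its conditions (v) and (vii) deleted. Property 2 is Property 4 of [1] with the following condition deleted:

- **(∗)** for every $n>\omega$, some series of length $n$ over $[\ell,u]$ has $v$ as a pattern.

The hypotheses of [1] therefore imply Property 1 or Property 2. The next definition isolates the exceptional subcase.

**Definition 4.** A feasible word is *pinned* if there is a value $c$ such that all its supporting series begin and end with $c$.

A word of height less than $d$ is never pinned, because a supporting series of least range can be translated within the domain.

#### 4.2.2 Structure of a Maximal Time Series

An infinite word is *tight* if all its finite prefixes are feasible and it carries occurrences of length $\omega$, called *marks*, such that:

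- for every $k\ge1$, the $k$-th mark ends at position $\lambda(k)$;
- no occurrence contains two consecutive marks.

**Lemma 5.** *Suppose $\delta\ge0$, and consider $v,w\in\mathcal L$ of length $\omega$ and height $\eta$. Let $z_1=vw'$ end with $w$ and $z_2=wv'$ end with $v$, where $|v'|=|w'|=p$. If $z_1$ and $z_2$ are separating and have height $\eta+\delta\le d$, then a tight word exists.*

*Proof.* Let $c_j$ be the prefix of $vw'v'w'v'\cdots$ of length $\omega+(j-1)p$. By induction, $c_j$ ends with $v$ for odd $j$ and with $w$ for even $j$. Take this suffix as the $j$-th mark. It ends at position $jp+o$.

Two consecutive marks span $z_1$ or $z_2$, so no occurrence contains both. Lemma 2, with $y$ the $j$-th mark and $z$ the next $p$ letters, gives $\eta(c_{j+1})\le\eta(c_j)+\delta$. Hence

$$\eta(c_j)\le\eta+(j-1)\delta.\tag{2}$$

**Case (1): $\delta=0$.** By (2), the word $vw'v'w'v'\cdots$ is tight.

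**Case (2): $\delta>0$.** We show that $s=c_K{>}\,c_K{>}\cdots$, with the marks of each copy of $c_K$, is tight. Each copy occupies $M$ positions, so the $k$-th mark ends at $\lambda(k)$.

Here $o\ge1$, so $p\le\omega$, the marks cover $c_K$, and $z_1,z_2$ are superpositions. By Lemma 3, the words $v$ and $w$ contain no `>`, and so neither does $c_K$. Since $\eta+\delta\le d$, we have $K\ge2$. Thus $c_K$ begins with $z_1$, which has positive height and therefore contains `<`. It follows that a monotone factor of $s$ either lies in a copy of $c_K$ or has just one strict letter. By (2) and Lemma 1, all prefixes of $s$ are feasible.

Suppose finally that an occurrence $x$ contains the last mark of one copy and the first mark $v$ of the next. It cannot contain the separating prefix $z_1$ of that next copy. Extend $x$ to the end of this $z_1$, which adds at most $p\le|w|$ letters. The resulting word is feasible, ends with $w$, and is outside $\mathcal L$ because it contains $z_1$. So it is a superposition of $x$ and $w$. But $x$ contains `>`, contrary to Lemma 3. ∎

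#### 4.2.3 The Sharp Upper Bound

**Theorem 1** (Theorem 2 of [1], corrected). *Consider $\mathrm{NB}\_\sigma(\langle X_1,\dots,X_n\rangle,N)$ with all $X_i$ ranging over $[\ell,u]$, where $u-\ell\ge\eta$. If $o$ and $\delta$ are defined and $o\le\omega$, in particular under Property 1 or 2, then $N\le F(n)$. The bound is attained for every $n\ge1$ in each of these cases:*

1. *Property 1 holds;*
2. *Property 2 holds through (A);*
3. *Property 2 holds through (B) with a word $v$ that is not pinned, which is automatic when $u-\ell>\eta$.*

*Proof.* The inequality follows from Lemma 4 and (1).

For sharpness it suffices to find a tight word. Its prefix with $n$ positions is feasible, and contains $F(n)$ marks by (1). Each of these lies in a pattern of the prefix, and no pattern contains two of them.

In the first case Lemma 5 applies, since a superposition of two words of length $\omega$ with overlap $o$ has length $\omega+p$. In the second case it applies with $w=v$ and $z_1=z_2=vav$, since $p=\omega+1$ and $\delta=0$.

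In the third case, choose supporting series $t,t'$ of $v$ as follows. If some supporting series has different first and last values, use it as both $t$ and $t'$. Otherwise, as $v$ is not pinned, take two whose end values differ. The signature of $t\,t'\,t\,t'\cdots$ is then $va_1va_2\cdots$ with every $a_i$ strict. Mark these copies of $v$. The $k$-th ends at position $k(\omega+1)=\lambda(k)$, and each $va_i$ is separating, so the word is tight. ∎

**Example 2.** For IncreasingTerrace over $[0,3]$ we have $p=K=2$, and $\lambda$ takes the values $4,6,10,12,\dots$. Repeating $\langle0,1,1,2,2,3\rangle$ and truncating gives a maximal series of every length. △

### 4.3 Special Case: Pinned Words

The proof of Theorem 1 is complete. This section shows that the restriction in its third case is needed. Under (B), the proof in [1] uses words of the form $(v{>}v{<})^*v$, and these need not be feasible.

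**Example 3.** Take $\sigma=({=}^+{<}{>})^+$ over $[0,1]$, and $v={=}{<}{>}$. Then $\omega=3$ and $\eta=1$. All hypotheses of [1] hold:

- If $z$ has prefix $x\in\mathcal L$, suffix $y\in\mathcal L$ and $|z|\le|x|+|y|$, then the part of $z$ after $x$ consists of whole blocks ${=}^+{<}{>}$ of $y$. So $z\in\mathcal L$, and $o=0$.
- In a word of $\mathcal L$, no strict letter directly follows `>`. This gives (B).
- The signatures $v{=}\cdots{=}$ give (∗).

The claimed maximum is $F(n)=\lfloor n/4\rfloor$. However, every pattern begins and ends with the value $0$. Two patterns cannot share a position, since $o=0$. Nor can one start at the position just after the other ends, since the joining letter `=` would merge them. So $k$ patterns need $5k-1$ positions, and repeating $\langle0,0,1,0,1\rangle$ achieves this. The true maximum is $\lfloor(n+1)/5\rfloor$. △

No condition on $v$ and the domain alone can rescue any part of the excluded case.

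**Proposition 1.** *Suppose $\sigma$ satisfies Property 2 through (B), together with (∗), for a pinned word $v$. Then some regular expression $\sigma'$ satisfies the same conditions, with the same word and domain, and does not attain the bound for $n=2\omega+2$.*

*Proof.* Let $\sigma'$ describe the regular language $\mathcal L'$ of words that begin and end with $v$ and contain neither $v{<}$ nor $v{>}$. It has width $\omega$ and height $\eta$, and satisfies (B).

The word $v$ has a strict letter. Otherwise $d=\eta=0$, and $o=0$ forces $v{=}$ to belong to $\mathcal L$, contradicting (∗) at length $\omega+2$. So $v{=}^j$ does not end with $v$ for $j>0$, and these signatures give (∗) for $\sigma'$.

Suppose $z$ is a superposition of $x,y\in\mathcal L'$. As $z\notin\mathcal L'$, it has a factor $va$ with $a$ strict, lying in neither $x$ nor $y$. This factor starts before $y$, and its letter $a$ lies in the prefix $v$ of $y$. The two copies of $v$ then span a feasible word of length at most $2\omega$ that contains $va$. That word is a superposition for $\sigma$, contrary to $o=0$. So $\sigma'$ has overlap $0$, and its bound at $n=2\omega+2$ is $2$.

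Two patterns at this length would force a signature $vav$, where $a$ is `=` because $v$ is pinned. Each factor of $v{=}v$ of length $\omega+1$ is a rotation of $v{=}$. It has as many strict letters as $v$, and so is neither $v{<}$ nor $v{>}$. Thus $v{=}v$ belongs to $\mathcal L'$, and there is only one pattern. ∎

## 5 Synthesis

The table records what is proved under each hypothesis, always with $u-\ell\ge\eta$.

| Hypothesis | $N\le F(n)$ | Sharpness |
|---|---|---|
| $o,\delta$ defined and $o\le\omega$ | Lemma 4 | not in general |
| Property 1 | Lemma 4 | Lemma 5 |
| Property 2 (A) | Lemma 4 | Lemma 5 |
| Property 2 (B), $v$ not pinned | Lemma 4 | the series $t\,t'\,t\,t'\cdots$ |
| Property 2 (B), $v$ pinned | Lemma 4 | can fail (Example 3, Proposition 1) |

The exception affects none of the 22 expressions listed in [1]. By Table 3 there, those with $o=0$ have shortest words among `<`, `>`, `<=<`, `>=>`, `<><`, `><>` and `=`. The only pinned one is `=` when $\ell=u$, a case that [1] treats separately.

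Lemma 5 also closes a small gap in that list. For Zigzag with $d=1$, the shortest word $v={<}{>}{<}$ satisfies neither (A) nor (B): the words $v{>}$ and $v{>}v$ are in $\mathcal L$, while $v{=}v$ and $v{<}v$ have height greater than $1$. The other shortest word $w={>}{<}{>}$ is symmetric. Nevertheless, Lemma 5 applies with $z_1=v{=}w$ and $z_2=w{=}v$, so the bound $\lfloor n/4\rfloor$ is attained.

## 6 Conclusion

The generic bound on the number of occurrences is the inequality $n\ge kp+o\lceil k/K\rceil$ solved for $k$. Under the overlap or no-overlap property, the prefixes of one periodic word attain it, unless the property is witnessed only through (B) by pinned words. In that subcase the bound remains valid but need not be sharp.
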